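# Which Distribution Does Maximum Likelihood Choose? Irrelevant Data, Monotone Verification and a Likelihood Ratio Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample mixes measurements from a distribution $F$ of interest with irrelevant measurements from $G$. A measurement $x$ from $F$ is recognized as such with a nondecreasing probability $v(x)$. Many $F$ are then compatible with the distribution of the data, yet Lambert and Tierney found that nonparametric maximum likelihood converges to only one of them. This paper asks what happens when $F$ and $G$ are also ordered by likelihood ratio, so that the fit can no longer interpolate the data. We assume that measurements are continuously distributed and that every value has a positive chance of being verified. No smoothness is assumed.

If $G$ lies below $F$, the set of maximum likelihood estimates converges to the whole identified set. If $G$ lies above $F$ and $F$ is not identified, the estimate is unique with probability tending to one and converges to an explicit, nonrandom member of the identified set, the one best able to fit noise. In that case we also find the limit of the likelihood region with cutoff $\gamma n^{1/3}$. It is the whole identified set exactly when $\gamma$ reaches an explicit constant. When no data are irrelevant and half are verified at random, the second model's estimate of the irrelevant fraction converges to 28%.

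**Keywords** Identifiability, Nondetect, Shape Constraint, Taut String.

## 1 Background

A laboratory that measures a pollutant by gas chromatography and mass spectroscopy also tests whether it has isolated the right compound. A measurement that passes belongs to the pollutant. One that fails may belong to the pollutant or to something else. Lambert and Tierney (1997) showed that such data confine the mean of the pollutant's distribution $F$ to an interval, and that nonparametric maximum likelihood estimates (mle's) recover the interval.

They also found an anomaly. If larger measurements are assumed to be easier to verify, an interval of means is still possible, but with untied data the mle converges to its upper endpoint. One explanation is that their fit interpolates: it gives probability one to every observed test result. This suggests a question. If the model is tight enough for the probability of passing to be estimated consistently, do the mle's recover the identified set? If not, which member do they choose?

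This paper answers both questions when relevant and irrelevant measurements are ordered by likelihood ratio, as they are in Lambert and Tierney's normal illustration. Like monotone verification, this restriction needs no tuning parameter. (See Dykstra, Kochar and Robertson, 1995, for fully labeled samples.)

General consistency theorems say that mle's approach the identified set, but not where (Redner, 1981). Chernozhukov, Hong and Tamer (2007) recover identified sets from sufficiently generous level sets of a criterion. Chen, Christensen and Tamer (2018) calibrate likelihood regions under a local quadratic approximation. Here the identified set is infinite dimensional, and we find the exact limit of the mle and of the likelihood regions.

Section 2 states the model and Section 3 describes the identified set. Section 4 gives the limit theorems, Section 5 works through an example, and Section 6 relates the results to work on total variation. Proofs are in the appendix.

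## 2 The Statistical Model

A measurement $X$ comes from $F$ with probability $\pi$ and from $G$ otherwise. A measurement $x$ from $F$ is verified, written $Y=1$, with probability $v(x)$. Measurements from $G$ have $Y=0$. We observe $n$ independent copies of $(X,Y)$, whose distribution is $p$. Put

$$p_X=\pi F+(1-\pi)G,\qquad \rho=\pi\,\frac{dF}{dp_X},\qquad r(x)=P(Y=1\mid X=x)=v(x)\rho(x).$$

Thus $\rho(x)$ is the probability that a measurement $x$ is relevant, $\pi=\int\rho\,dp_X$, and $F(dx)=\rho(x)p_X(dx)/\pi$.

The function $v$ is always nondecreasing. In the *low model* $\rho$ is nondecreasing, so $G$ is below $F$ in likelihood ratio order. In the *high model* $\rho$ is nonincreasing, as when confusable compounds give larger readings than the pollutant.

Throughout, **the model being fitted is correct, $p_X$ is continuous, and $r>0$ almost everywhere.** After a probability integral transform, we may and do take $X$ to be uniform on $(0,1)$. Let $\Theta$ be the set of pairs $\theta=(v,\rho)$ of $[0,1]$-valued functions with the required monotonicity. It is compact in $L_1$. The identified set is

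$$\Theta(p)=\{\theta\in\Theta: v\rho=r\}.$$

Features of $F$ have the form $T(F)=\int\phi\,dF$, with $\phi$ nondecreasing and $p_X$-integrable. The mean on the original scale is an example if $p_X$ has a mean on that scale.

## 3 Identifiability

How much freedom does $p$ leave in the high model? Every increase in $r$ must come from $v$, and every decrease from $\rho$. Beyond that, the two factors can make changes that cancel.

Take $r$ right continuous. Let $D(u)$ be the negative variation of $\log r$ on $(0,u]$, and $U(u)$ its positive variation on $(u,1)$. Define the *slack*

$$s=-\log r(u)-D(u)-U(u),\tag{1}$$

which does not depend on $u$.

**Theorem 1** *In the high model $s\ge0$, and $\Theta(p)$ consists of the pairs $\theta_\nu=(v_\nu,\rho_\nu)$,*

$$v_\nu(u)=e^{-U(u)-\nu(u,1]},\qquad \rho_\nu(u)=e^{-D(u)-\nu[0,u]},\tag{2}$$

*where $\nu$ ranges over the measures of mass $s$ on $[0,1]$. Let $F_\nu$ be the corresponding distribution. If $s>0$ and $\phi$ is strictly increasing, the largest and smallest values of $T(F_\nu)$ differ, and each is attained only by purely atomic $\nu$.*

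So $F$ is identified exactly when $s=0$. The slack is positive whenever the true $v$ is bounded away from one.

## 4 Estimation

Order the sample by $X$, and let $Y_i$ belong to the $i$th smallest measurement. The nonparametric likelihood factors into a term for $p_X$ and a term for $\theta$. The first is maximized by the empirical distribution. The logarithm of the second is

$$\ell=\sum_i\{Y_i\log(v_i\rho_i)+(1-Y_i)\log(1-v_i\rho_i)\}.$$

A *fit* is a pair of monotone vectors $(v_i),(\rho_i)$. We regard it as the member $u\mapsto(v_{\lceil nu\rceil},\rho_{\lceil nu\rceil})$ of $\Theta$. It estimates $F$ by weighting the ordered measurements in proportion to $\rho_i$.

Let $\hat\Theta(c)$ be the set of fits with $\ell\ge\max\ell-c$, so that $\hat\Theta(0)$ is the set of mle's. Convergence of sets means convergence in probability in the Hausdorff distance induced by $L_1$. It carries over to the corresponding values of $\pi$ and $T(F)$, because $\phi(X_{(\lceil nu\rceil)})\to\phi(u)$ in $L_1$ and $\int\rho\ge\int r>0$ on $\Theta(p)$.

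**Theorem 2** *Let $0\le c_n=o(n)$. In both models, $v\rho\to r$ in $L_1$ in probability, uniformly over $\hat\Theta(c_n)$. In the low model, and in the high model with $s=0$, $\hat\Theta(c_n)\to\Theta(p)$.*

In the low model, then, the anomaly disappears. Now take the high model with $s>0$. By (1), $r\le e^{-s}<1$, so the odds $\omega=r/(1-r)$ are bounded. The derivative $r'$ exists almost everywhere.

The answer involves one universal function. Run two independent three-dimensional Bessel processes $R_1,R_2$ from 0 until the times $\tau_1,\tau_2$ at which they reach 1. Put $\tau=\tau_1+\tau_2$ and $\alpha=\sum_j\int_0^{\tau_j}(1-R_j)$. For $\kappa\ge0$ define

$$\Psi(\kappa)=\frac12\int_{-\infty}^{\infty}E\exp\left(-\frac{\mu^2\tau}{2}-\kappa\alpha-\frac{\kappa^2\tau^3}{24}\right)d\mu .\tag{3}$$

This function is positive, continuous and decreasing. Since $Ee^{-\mu^2\tau_j/2}=\mu/\sinh\mu$, we have $\Psi(0)=\zeta(2)\approx1.645$. For $b>0$ put

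$$w_b(u)=\frac{\omega(u)}{b^3}\,\Psi\left(\frac{b^3|r'(u)|}{\omega(u)r(u)}\right),\qquad \nu_b(du)=w_b(u)\,du .\tag{4}$$

As $b$ grows, $w_b(u)$ and $\nu_b[0,1]$ decrease strictly and continuously from $\infty$ to 0. Let $b_*$ be the solution of $\nu_b[0,1]=s$, and write $\nu_*=\nu_{b_*}$.

**Theorem 3** *In the high model with $s>0$, the mle is unique with probability tending to one, and converges in probability to $\theta_{\nu_*}$. For strictly increasing $\phi$, the mle of $T(F)$ therefore converges to a point strictly inside the identified interval.*

All members of $\Theta(p)$ have the same likelihood. They differ in how much likelihood can be gained by perturbing them slightly. The proof shows that, up to a common term, the best log likelihood near $\theta_\nu$ is asymptotically $n^{1/3}H(\nu)$, where

$$H(\nu)=\int_0^1\!\int_0^\infty\min\{\nu'(u),w_b(u)\}\,db\,du\tag{5}$$

and $\nu'$ is the density of the absolutely continuous part of $\nu$.

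**Theorem 4** *In the high model with $s>0$, $\nu_*$ is the unique maximizer of $H$ among measures of mass $s$. Put $\gamma_*=H(\nu_*)$. If $0\le c_n=o(n)$ and $c_n/n^{1/3}\to\gamma\in[0,\infty]$, then*

$$\hat\Theta(c_n)\to\{\theta_\nu\in\Theta(p): H(\nu)\ge\gamma_*-\gamma\}.$$

*The limit is $\Theta(p)$ if and only if $\gamma\ge\gamma_*$. If $\gamma<\gamma_*$ and $\phi$ is strictly increasing, the limiting values of $T(F)$ are bounded away from both ends of the identified interval.*

Informally, a step up in $v$ followed by a step down in $\rho$ puts a bump in the fitted $r$. A bump placed on a chance cluster of verified measurements raises the likelihood, but it uses slack. At a price of $bn^{1/3}$ per unit, the demand for slack near $u$ is $w_b(u)$, and $b_*$ is the price at which all of it is spent. The bumps vanish from the product $v\rho$ as $n$ grows, but their steps accumulate in each factor.

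## 5 An Example

Suppose that no measurement is irrelevant and each is verified with the same probability $r<1$. Both models are correct. (Lambert and Tierney's estimates of $r$ for 2-chloronaphthalene at Love Canal are nearly constant.)

In the high model $s=\log(1/r)$ and

$$H(\nu)=\tfrac32\{\zeta(2)\omega\}^{1/3}\int_0^1\nu'(u)^{2/3}du,$$

so $\nu_*$ is uniform. On the original scale, with $P$ the distribution function of $X$,

$$\hat v(x)\to r^{1-P(x)},\qquad \hat\rho(x)\to r^{P(x)},\qquad \hat\pi\to\frac{1-r}{\log(1/r)}.$$

The mle reports a steadily rising verification curve and substantial contamination, although the population has neither. Table 1 compares the models.

*Table 1: Exact limits, rounded, for uniform measurements with $r=1/2$. The true mean is .5 and the true $\pi$ is 1. The first row follows from Lambert and Tierney (1997).*

| Assumptions | Identified means | Limit of mle of mean | Limit of mle's of $\pi$ |
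|---|---|---|---|
| nondecreasing $v$ only | [.414, .500] | .500 | .500 |
| low model | .500 | .500 | [.500, 1] |
| high model | [.414, .500] | .443 | .721 |

Here $\gamma_*=\frac32\zeta(2)^{1/3}(\log2)^{2/3}\approx1.387$. In the high model, a likelihood interval for the mean with any fixed cutoff shrinks to .443, so its coverage tends to zero. Coverage still tends to zero with cutoff $1.38\,n^{1/3}$, whereas cutoff $1.39\,n^{1/3}$ recovers the whole identified interval.

Profiling over $p_X$ on $(0,1)$ does not alter these limits. By Pinsker's inequality, a loss of $o(n)$ in log likelihood moves $p_X$ only $o(1)$ in total variation from the empirical distribution.

## 6 Discussion

Interpolation is not the only cause of the collapse that Lambert and Tierney observed. In the high model the distribution of the observables is estimated consistently, and the mle still settles on a single $F$. A unique estimate that stabilizes as data accumulate is therefore no evidence of identification.

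The mle is a total variation penalized fit with a penalty chosen by the constraint. Such fits were studied by Mammen and van de Geer (1997) and, for binary data, by Dümbgen and Kovac (2009). Recent pointwise limit theory is in arXiv:2612.47023. Our level set representation follows Chambolle (2005) and Darbon and Sigelle (2006).

The closest laws of large numbers that we know concern the taut string of driftless Brownian motion (Lifshits and Setterqvist, 2015; Schertzer, 2018). Schertzer connects the string to the extrema studied by Neveu and Pitman (1989). Faggionato (2009) treats these extrema under linear drift, and Le Doussal and Monthus (2003) describe them under parabolic drift using Airy functions. Removing a parabolic drift by a change of measure follows Groeneboom (1989). The additional steps here are to locate the excess variation of the fit without smoothness assumptions on $r$, and to derive the limiting likelihood from it.

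We have not obtained a rate of convergence in Theorem 3, and the limits may describe small samples poorly. Tied and censored measurements are not covered.

## APPENDIX: PROOFS OF THEOREMS

**Proof of Theorem 1** Let $(v,\rho)\in\Theta(p)$ be right continuous. Both factors are positive on $(0,1)$. By minimality of the Jordan decomposition, there is a measure $\nu\ge0$ on $(0,1)$ with

$$d\log v=(d\log r)_++\nu,\qquad -d\log\rho=(d\log r)_-+\nu .$$

Set $\nu\{0\}=-\log\rho(0+)$ and $\nu\{1\}=-\log v(1-)$. Integration shows that $D$ and $U$ are finite, and gives (2) and $\nu[0,1]=s$. The converse is immediate. The map $\nu\mapsto\theta_\nu$ is a homeomorphism for weak convergence.

The density of $F_\nu$ is proportional to $e^{-D}$ times the nonincreasing weight $e^{-\nu[0,u]}\in[e^{-s},1]$. By Chebyshev's covariance inequality, $T$ is largest exactly when the weight is constant, that is, when $\nu(0,1)=0$. For the minimum, let $y$ solve

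$$\int(\phi-y)\left(1_{\{\phi<y\}}+e^{-s}1_{\{\phi\ge y\}}\right)e^{-D}du=0.$$

This weight corresponds to a single interior atom. Every other weight makes the integral positive, and so gives $T>y$. ∎

**Lemma 1** *In either model, almost surely, every limit point of every sequence of fits with $\ell\ge\max\ell-o(n)$ lies in $\Theta(p)$.*

*Proof.* Let $f_\theta$ be the Bernoulli likelihood of one observation, $f$ the true one, and $m_\theta=\log\{(f_\theta+f)/2f\}$. Then $-\log2\le m_\theta\le-\log f$, and the upper bound is integrable. For each value of $Y$, $m_\theta$ is monotone in $v\rho$. Changing $v\rho$ by $\epsilon$ in $L_1$ changes $m_\theta$ by at most $2\epsilon$ in $L_1(p)$. Bounded monotone functions have finite bracketing numbers, so the $m_\theta$ obey a uniform strong law.

A sequence of fits has the same limit points whether its steps are placed at $i/n$ or at $X_{(i)}$. By concavity of the logarithm, the sample mean of $m_\theta$ along the sequence is at least $-o(1)$. A limit point thus has $Em_\theta\ge0$, which forces $f_\theta=f$. ∎

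**Proof of Theorem 2** Lemma 1 and compactness give the first claim and the case $s=0$. It remains to approximate each $(v,\rho)\in\Theta(p)$ by mle's in the low model. For $0<t\le1$ put

$$\psi(t)=\max\Big[t,\ \sup_u\min\{\rho(u),t/v(u)\}\Big].$$

Both $\psi(t)$ and $t/\psi(t)$ are nondecreasing with values in $(0,1]$, and hence continuous. Extend both to 0 by continuity. Also $\psi(r(u))=\rho(u)$. If $\hat r$ is the product of the factors of an mle, then $(\hat r/\psi(\hat r),\psi(\hat r))$ is an mle too, and it converges to $(v,\rho)$. ∎

From now on we work in the high model with $s>0$.

### A.1 Level sets of the fit

Let $x\in[0,1]^n$ be positive exactly on an interval of indices containing $k$. Summing within that interval, define

$$D_k(x)=\sum_{i<k}\Big(\log\frac{x_i}{x_{i+1}}\Big)_+,\quad U_k(x)=\sum_{i\ge k}\Big(\log\frac{x_{i+1}}{x_i}\Big)_+,\quad s(x)=-\log x_k-D_k(x)-U_k(x).$$

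Let $\mathcal X$ consist of the vectors that are positive exactly from the first verified index to the last. Write $\ell(x)$ for the log likelihood when $v_i\rho_i=x_i$.

As in Theorem 1, $x\in\mathcal X$ is the product of the factors of a fit if and only if $s(x)\ge0$. One such fit is

$$\rho_k=e^{-D_k(x)},\qquad v_k=x_k/\rho_k,\tag{6}$$

extended by $(v,\rho)=(0,1)$ on the left and $(1,0)$ on the right. It is the only one if $s(x)=0$. Nonzero products outside the verified range lower the likelihood. Hence the mle's correspond to the maximizers of $\ell$ on $\{x\in\mathcal X:s(x)\ge0\}$.

A set $A\subset\{1,\dots,n\}$ divides the indices into *runs*, which lie in $A$, and *gaps*, which do not. Let $K(A)$ count the runs. Call $i\in\{0,\dots,n\}$ a *left end* if $i\notin A$ and $i+1\in A$, and a *right end* if $i\in A$ and $i+1\notin A$. With $A=\{i:x_i>t\}$,

$$D_k(x)=\int_0^1\#\{\text{right ends}<k\}\frac{dt}t,\qquad U_k(x)=\int_0^1\#\{\text{left ends}\ge k\}\frac{dt}t,\qquad s(x)=\int_0^1\{1-K(A)\}\frac{dt}t .\tag{7}$$

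If $n_1$ is the number verified, it follows that

$$\ell(x)+\lambda s(x)=\int_0^1\{J_t(A)+\lambda-n_1\}\frac{dt}t,\qquad J_t(A)=\sum_{i\in A}\frac{Y_i-t}{1-t}-\lambda K(A).\tag{8}$$

Define the walk $S^t_k=\sum_{i\le k}(Y_i-t)/(1-t)$ for $0\le k\le n$. Its increments are nonincreasing in $t$. Call $k$ a *peak* if there are $j<k<l$ such that $S^t_k$ is the maximum over $[j,l]$ and exceeds both $S^t_j$ and $S^t_l$ by more than $\lambda$. Define *troughs* symmetrically. For these two definitions only, set $S^t_{-1}=\infty$ and $S^t_{n+1}=-\infty$. Fix $\bar t\in(e^{-s},1)$.

**Lemma 2** *Suppose that (i) $n_1>\lambda>0$ and (ii) $S^{\bar t}$ never rises by as much as $\lambda$. Then $\ell+\lambda s(\cdot)$ has a unique maximizer on $\mathcal X$. For all but finitely many $t$, its level set $A_t$ has these properties.*

*(a) The walk $S^t$ rises by more than $\lambda$ over each run and falls by more than $\lambda$ over each interior gap.*

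*(b) It has no fall exceeding $\lambda$ within a run, and no such rise within a gap.*

*(c) Each left end minimizes it, and each right end maximizes it, over the adjoining run and gap.*

*(d) The left ends are exactly the troughs, and the right ends are exactly the peaks.*

*Proof.* By (ii), an increment over verified indices alone lies in $(0,\lambda)$. Any other increment is strictly decreasing in $t$. So, for all but finitely many $t$, no increment equals 0 or $\pm\lambda$.

For such $t$, let $A_t$ maximize $J_t$. If (a) failed, deleting a run or filling a gap would increase $J_t$. If (b) failed, removing or inserting an interval would do so. If (c) failed, moving an end would.

By (a) and (c), left ends are troughs and right ends are peaks. From any position other than a right end, move toward the right end that adjoins its run or gap. By (b) and (c), the walk exceeds its starting value before dropping $\lambda$ below it, so the position is not a peak. If there is no such right end, the position is in the initial gap, and (b) rules out a drop of $\lambda$ to its left. Troughs are treated symmetrically. This proves (d), so $A_t$ is unique.

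Since $K(A\cup B)+K(A\cap B)\le K(A)+K(B)$, for $t<t'$ we have

$$J_t(A_t\cup A_{t'})+J_{t'}(A_t\cap A_{t'})\ge J_t(A_t)+J_{t'}(A_{t'}).$$

Hence $A_{t'}\subset A_t$. By (i), $A_t$ is the verified range for small $t$. By (ii), it is empty for $t\ge\bar t$. Thus the $A_t$ are the level sets of a member of $\mathcal X$, which uniquely maximizes (8). ∎

Fix $b>0$, and put $\lambda=bn^{1/3}$ and $h=(1-\bar t)\lambda$. Denote the maximizer by $x^b$. Let $r_i=r(X_{(i)})$ and $r_0=0$. Write $Y_i=1\{V_i\le r_i\}$, where the $V_i$ are independent uniform variables, independent of the measurements.

If $r_i\le t-\epsilon$ on a set of $m$ indices, Hoeffding's inequality gives, conditionally on the measurements,

$$P\Big\{\sum(Y_i-t)\ge y\Big\}\le e^{-2(y+m\epsilon)^2/m}\le e^{-8\epsilon y},\qquad y>0.\tag{9}$$

Let $\Omega_n$ be the event that (i) and (ii) hold and that at most $\lambda$ verified indices have $r_i\le h/n$. The last count has mean and variance at most $h$. This, (9) and a union bound give $P(\Omega_n)\to1$.

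### A.2 Counting false runs and gaps

A *segment* at level $t$ is an interval $[a,a']$ between consecutive ends of $A_t$. It is *false* if $(a,a']$ is a run and $r_i\le t$ throughout $[a,a']$, or if $(a,a']$ is a gap and $r_i>t$ throughout $[a,a']$. False segments at one level are disjoint. Put

$$\Phi(I)=\int_0^1\#\{\text{false segments at level }t\text{ with }a\in I\}\frac{dt}t$$

on $\Omega_n$, and $\Phi=0$ elsewhere.

The local limit of the walk will be $Z(z)=W(z)+\kappa z^2/2-\mu z$, where $W$ is two-sided Brownian motion. Its drift is $\delta(z)=\kappa z-\mu$. Define its peaks, troughs and segments with threshold 1. Call a rising segment false if $\delta\le0$ on it, and a falling segment false if $\delta>0$ on it.

**Lemma 3** *The expected number of false segments of $Z$ that start in an interval, integrated over $\mu\in\mathbb R$, is the length of the interval times $\Psi(|\kappa|)$.*

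*Proof.* Replacing $Z$ by $-Z$ if necessary, take $\kappa\ge0$. We may ignore $\mu=0$. Each peak belongs to exactly one false segment: the preceding one if $\delta\le0$ at the peak, and the following one otherwise. A shift in $z$ amounts to a shift in $\mu$. After integration over $\mu$ the segments are therefore stationary, and counting them by starting points or by peaks gives the same intensity.

We use the following facts about driftless Brownian motion (Neveu and Pitman, 1989, with the excursion description of Williams, 1974). Peaks form a stationary point process of intensity $1/2$. Under its Palm distribution, the depths below a peak to its left and right, each stopped on reaching 1, are independent three-dimensional Bessel processes.

Let $I$ be the interval between these two stopping points. It has length $\tau$. Call its midpoint $z_0$. The path has equal heights at the ends of $I$, so integration by parts gives the Cameron–Martin factor

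$$\Lambda_I=\exp\Big(\int_I\delta\,dZ-\frac12\int_I\delta^2\Big)=\exp\Big(-\kappa\alpha-\frac{\tau(\mu-\kappa z_0)^2}2-\frac{\kappa^2\tau^3}{24}\Big).$$

Let $f\ge0$ be a function of $I$ and the increments on it. We claim that $E_{\rm drift}\sum f=E_0\sum f\Lambda_I$, the sums being over peaks. Round $I$ outward to an interval $I'$ with ends on a grid. The identity holds with $\Lambda_{I'}$, by the Cameron–Martin theorem on each deterministic grid interval. Refining the grid, Fatou's lemma gives $E_{\rm drift}\sum f\ge E_0\sum f\Lambda_I$. Exchanging the two laws and replacing $f$ by $f\Lambda_I$ gives the reverse inequality.

Integration over $\mu$ now yields (3). ∎

**Lemma 4** *For $0\le u<u'\le1$, $\Phi([nu,nu'))\to\nu_b(u,u')$ in probability.*

*Proof. A uniform bound.* On $\Omega_n$ there are no false segments for $t\ge\bar t$. There are none for $t\le h/n$ either: the walk cannot then fall by more than $\lambda$, and a false run would need more than $\lambda$ verified indices with $r_i\le h/n$. Cover the remaining levels by bands $(\eta/2,\eta]$ with $\eta=2^{-j}\bar t\ge h/n$.

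For one band put

$$\tilde r_i=\min(r_i,2\eta),\qquad \tilde Y_i=1\{V_i\le\tilde r_i\},\qquad M_k=\sum_{i\le k}(\tilde Y_i-\tilde r_i),\qquad N=\lceil\lambda^2/\eta\rceil.$$

Let $I$ consist of at most $N$ consecutive positions. Let $I^+$ be $I$ extended by $2N$ positions to the right, stopping at $n$. Let $m\le N$ be the largest integer such that $|M_l-M_k|\le h$ for all $k,l\in I^+$ with $|l-k|\le2m$. For large $n$, $m\ge1$.

Apply Bernstein's maximal inequality on overlapping windows of length $4j$. For some $\epsilon_0>0$ it gives

$$P(m<j)\lesssim (N/j)\exp\{-\epsilon_0\min(N/j,\lambda)\},\qquad 2\le j\le N.$$

Since $N\lesssim\lambda^4$, each moment of $N/m$ is bounded uniformly in $n$, $\eta$ and $I$.

Consider a false segment at a level $t$ in the band, starting at $a\in I$. Form the walk with $\tilde Y$ in place of $Y$. On a false run its increments are unchanged, and on a false gap they can only decrease. By Lemma 2(a,c), it stays on one side of its starting value during the segment, and first gets more than $\lambda$ away at some $a''\le a'$.

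Its drift is zero or in the opposite direction, so $|M_{a''}-M_a|>h$. Hence $a''-a>2m$. The segment therefore contains a block $(jm,(j+1)m]\subset(a,a+2m]$. Over this block the modified walk changes by at most $\lambda$, and $M$ changes by at most $h$. Thus

$$|t-\text{average of }\tilde r_i\text{ over the block}|\le2\lambda/m .\tag{10}$$

Different false segments at one level use different blocks, and $I^+$ holds at most $3N/m$ blocks. The band's contribution to $\Phi(I)$ is consequently at most

$$\frac{3N}m\cdot\frac{4\lambda}m\cdot\frac2\eta\le\frac{24}\lambda\Big(\frac Nm\Big)^2.\tag{11}$$

Sum (11) over intervals and bands. Levels below $\eta_0$ contribute $O(\eta_0+\lambda^{-1}\log n)$ to $E\Phi([0,n))$. It thus suffices to study $\Phi_0$, the part of $\Phi$ from levels above a fixed $\eta_0$ for which $\{r=\eta_0\}$ is a null set, and then let $\eta_0\to0$.

Put $\chi_n(u)=n^{1/3}\Phi_0([nu,nu+n^{2/3}))$. By (11), each moment of $\chi_n(u)$ is bounded uniformly in $u$ and $n$.

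*The local limit.* Fix $u$ at which $r$ is differentiable and $r(u)\ne\eta_0$. Since $\max_i|X_{(i)}-i/n|=O_p(n^{-1/2})$,

$$r_i=r(u)+r'(u)(i/n-u)+o_p(n^{-1/3})$$

uniformly for $i-nu=O(n^{2/3})$. By (10) and $t\le\eta$, all levels contributing to $\chi_n(u)$ lie within $O_p(n^{-1/3})$ of $r(u)$. In particular, $\chi_n(u)\to0$ if $r(u)<\eta_0$.

Otherwise write $t=r(u)(1+\mu/\lambda)$ and $i=nu+z\lambda^2/\omega(u)$. The invariance principle gives

$$\lambda^{-1}(S^t_i-S^t_{\lceil nu\rceil})\Rightarrow Z(z),\qquad \frac{\lambda(r_i-t)}{r(u)}\to\delta(z),\qquad \kappa=\frac{b^3r'(u)}{\omega(u)r(u)},$$

locally uniformly in $(z,\mu)$. Take a representation in which the convergence is almost sure.

For fixed $\mu\ne0$, almost surely no two local extreme values of $Z$ differ by 0 or 1, and no peak or trough falls at an end of the window or at a zero of $\delta$. Also $Z$ is unbounded in both time directions, so its peaks and troughs in a bounded set are determined by a bounded stretch of path. Those of the walk therefore converge to those of $Z$ on bounded sets.

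By Lemma 2(d), the number of false segments starting in the window converges too. The only further case is a segment starting at the last extremum of $Z$, which exists when $\kappa\neq0$. Such a segment reaches the region where the drift agrees with its direction, so it is not false.

Equicontinuity bounds the counts on bounded sets of $\mu$, and the contributing values of $\mu$ are tight. We may therefore integrate over $\mu$. The window has length $\omega(u)/b^2$ on the $z$ scale, and $n^{1/3}dt/t\sim d\mu/b$. By Lemma 3, $\chi_n(u)$ converges in distribution to a variable with mean $w_b(u)$. At two distinct values of $u$ the convergence is joint, with independent Brownian motions.

The moment bounds and dominated convergence now give

$$\int_u^{u'}\chi_n\to\int_u^{u'}w_b1_{\{r>\eta_0\}}$$

in mean square. The left side differs from $\Phi_0([nu,nu'))$ by at most $n^{-1/3}\{\chi_n(u)+\chi_n(u')\}$. ∎

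**Lemma 5** *Let $u\in(0,1)$ be a continuity point of $r$, and $k=\lceil nu\rceil$. In probability,*

$$x^b_k\to r(u),\qquad D_k(x^b)\to D(u)+\nu_b[0,u],\qquad U_k(x^b)\to U(u)+\nu_b(u,1].$$

*Hence $s(x^b)\to s-\nu_b[0,1]$.*

*Proof.* Fix $t\in(r(u),1)$ and a small $\epsilon>0$. By (9) and the law of large numbers, with probability tending to one $S^t$ has no rise of $\lambda$ in the window $k\pm\epsilon n$, and falls by more than $\lambda$ over each half of it. The same then holds at all higher levels. By Lemma 2(b), a run containing $k$ would lie inside the window, contrary to Lemma 2(a). So $x_k^b\le t$. The symmetric argument for gaps completes the first limit.

Let $B_t=\{i:r_i>t\}$. In the segment of each run that is not false, choose an index from $B_t$. If two successive choices lie in the same run of $B_t$, there is a false gap between them. So $K(A_t)$ is at most $K(B_t)$ plus the number of false segments. Sampling cannot increase variation, so $s(r_1,\dots,r_n)\ge s$. By (7) and Lemma 4,

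$$s(x^b)\ge s-\nu_b[0,1]-o_p(1).\tag{12}$$

Next take $k<l$. Suppose $A_t$ and $B_t$ agree at both indices. Each false segment starting in $[k,l)$ then ends before $l$, and supplies one left end and one right end. If $r_k>t\ge r_l$, right ends in $[k,l)$ outnumber left ends by one. Thus the number of right ends in $[k,l)$ is at least the number of false segments starting there plus $1\{r_k>t\ge r_l\}$. Without agreement at $k$ and $l$, this bound fails by at most 2. Integration gives

$$D_l(x^b)-D_k(x^b)\ge\Phi([k,l))+\Big(\log\frac{r_k}{r_l}\Big)_+-2\Big|\log\frac{x^b_k}{r_k}\Big|-2\Big|\log\frac{x^b_l}{r_l}\Big|.$$

Sum this over a finite grid of continuity points in $(0,u]$, let $n\to\infty$, and refine the grid. This gives $D_k(x^b)\ge D(u)+\nu_b[0,u]-o_p(1)$. Counting left ends gives the corresponding bound for $U_k$. By (1) and (12), both bounds are asymptotic equalities. ∎

### A.3 The limiting likelihood

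**Proof of Theorem 4** Every subsequence has a further subsequence along which, almost surely, $\Omega_n$ eventually holds and the limits in Lemma 5 hold, for all rational $b$ and a countable dense set of $u$. Monotonicity in $k$ and the identity $x_k=e^{-s(x)-D_k(x)-U_k(x)}$ extend the limits to all continuity points of $r$. It suffices to argue along this subsequence, at an outcome for which Lemma 1 also holds.

*A dual formula.* For bounded $\beta$ on $[0,1]$, bounded away from zero, put

$$\Gamma(\beta,\nu)=\int\beta\,d\nu+\int_0^1\!\int_{\beta(u)}^\infty w_b(u)\,db\,du .$$

The infimum over $\beta>0$ of $\beta y+\int_\beta^\infty w_b\,db$ is $\int_0^\infty\min(y,w_b)\,db$. It is attained only where $w_\beta=y$. It follows that

$$H(\nu)=\inf_\beta\Gamma(\beta,\nu).\tag{13}$$

Indeed, clip the pointwise minimizer to $[\epsilon,1/\epsilon]$, set it to $\epsilon$ on a null set carrying the singular part of $\nu$, and let $\epsilon\to0$.

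By approximation in $L_1(\nu+du)$, the infimum may be restricted to continuous $\beta$. So $H$ is concave and upper semicontinuous. It may also be restricted to rational-valued step functions on *admissible* partitions, meaning those whose cut points are continuity points of $r$ and are not atoms of $\nu$.

If $\nu$ has mass $s$, then

$$H(\nu)\le\Gamma(b_*,\nu)=\Gamma(b_*,\nu_*)=H(\nu_*).$$

Equality requires $\nu'=w_{b_*}$ almost everywhere. Hence $\nu_*$ is the unique maximizer.

*Splicing.* Fix $\nu$ of mass $s$ and an admissible partition $0=u_0<\dots<u_q=1$ with $q\ge2$. Its cells are $I_1=[0,u_1]$ and $I_j=(u_{j-1},u_j]$. Put $k_j=\lceil nu_j\rceil$. Let $\ell_j(x)$ be $n^{-1/3}$ times the log likelihood of the indices in $(k_{j-1},k_j]$. Define $Q_1(x),\dots,Q_q(x)$ by

$$\sum_{i\le j}Q_i(x)=D_{k_j}(x)-D(u_j)\quad(0<j<q),\qquad \sum_{i\le q}Q_i(x)=s-s(x).$$

At the last cut point $u=u_{q-1}$, with $k=k_{q-1}$, this gives $Q_q(x)=\log\{x_k/r(u)\}+U_k(x)-U(u)$. So each $Q_j$ depends only on the coordinates in $[k_{j-1},k_j]$. Lemma 5 gives $Q_j(x^b)\to\nu_b(I_j)$.

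Call a sequence of vectors in $\mathcal X$ *anchored* if $x_{k_j}\to r(u_j)$ for $0<j<q$. If a vector is assembled cell by cell from anchored sequences, each of its $Q_j$ differs by $o(1)$ from that of the sequence supplying cell $j$.

The vector $x^b$ maximizes $\sum_j(\ell_j-bQ_j)$. Substituting cell $j$ of an anchored $x$ into it shows that

$$\ell_j(x)-bQ_j(x)\le L_j(b)+o(1),\qquad L_j(b)=\ell_j(x^b)-bQ_j(x^b).\tag{14}$$

Taking $x=x^{b'}$ gives $L_j(b')+(b'-b)\nu_{b'}(I_j)\le L_j(b)+o(1)$. Use this in both directions along fine rational grids. The upper and lower Riemann sums give

$$L_j(b')-L_j(1)\to\int_{b'}^1\nu_b(I_j)\,db.$$

Define $\Xi_n=\sum_jL_j(1)-\int_1^\infty\nu_b[0,1]\,db$. It does not depend on the partition. If $\beta$ has rational value $b_j$ on $I_j$, then

$$\sum_j\{L_j(b_j)+b_j\nu(I_j)\}=\Xi_n+\Gamma(\beta,\nu)+o(1).\tag{15}$$

*Upper bound.* Let fits $\theta_n$ with finite log likelihood converge to $\theta_\nu$, possibly along a subsequence. Let $x$ be the product of their factors, set to zero outside the verified range. The monotone factors converge at the cut points, so $x$ is anchored. Moreover,

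$$D_k(x)\le-\log\rho_k,\qquad D_l(x)-D_k(x)\le\log(\rho_k/\rho_l),\qquad U_k(x)\le-\log v_k .$$

By (2), $\limsup Q_j(x)\le\nu(I_j)$. Equations (13)–(15) now give

$$\limsup\{n^{-1/3}\ell(\theta_n)-\Xi_n\}\le H(\nu).\tag{16}$$

*Attainment.* For $0<\epsilon<1$, choose rational $b_j$ with

$$0\le\nu_{b_j}(I_j)-(1-\epsilon)\nu(I_j)\le\epsilon s|I_j|/2.$$

Assemble $x$ by taking cell $j$ from $x^{b_j}$. Then $s(x)$ has a limit in $[\epsilon s/2,\epsilon s]$, so (6) eventually defines a fit. By Lemma 5, this fit converges to $\theta_{\nu^\circ}$, where $\nu^\circ$ has density $w_{b_j}$ on $I_j$ and its remaining mass at 1. By (15) and (13),

$$n^{-1/3}\ell(x)=\sum_j\{L_j(b_j)+b_j\nu_{b_j}(I_j)\}+o(1)\ge\Xi_n+(1-\epsilon)H(\nu)+o(1).$$

As $\epsilon$ and the mesh tend to zero, $\nu^\circ\to\nu$ weakly. A diagonal argument gives fits with

$$\theta_n\to\theta_\nu,\qquad n^{-1/3}\ell(\theta_n)-\Xi_n\to H(\nu).\tag{17}$$

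*Conclusion.* Lemma 1, compactness, (16) and (17) give $n^{-1/3}\max\ell-\Xi_n\to\gamma_*$. By Lemma 1 and (16), every limit point of $\hat\Theta(c_n)$ lies in the set stated in the theorem.

If $\gamma=0$, that set is a single point and convergence follows. If $\gamma>0$ and $H(\nu)\ge\gamma_*-\gamma$, concavity gives $H((1-\epsilon)\nu+\epsilon\nu_*)>\gamma_*-\gamma$. The fits supplied by (17) for this mixture eventually lie in $\hat\Theta(c_n)$. Letting $\epsilon\to0$ and using compactness proves Hausdorff convergence.

Finally, $H\ge0$, and $H=0$ at purely atomic measures. The limit set is compact. The remaining claims follow from Theorem 1. ∎

**Proof of Theorem 3** Convergence and the claim about $T(F)$ are the case $c_n=0$ of Theorem 4.

For uniqueness, note that $\ell(x)$ and $s(x)$ are concave in the coordinates $\log x_i$ on the verified range. The constant vector $1/2$ has positive slack. By Slater's condition there is a multiplier $\hat\lambda\ge0$ such that every constrained maximizer $\hat x$ maximizes $\ell+\hat\lambda s(\cdot)$ and has $\hat\lambda s(\hat x)=0$. Adding the optimality inequalities for two multipliers shows that the slack of a maximizer is nondecreasing in the multiplier.

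Choose $b<b_*<b'$. By Lemma 5, with probability tending to one, $s(x^b)<0<s(x^{b'})$. Feasibility of $\hat x$ then forces $\hat\lambda>bn^{1/3}$. Hence $s(\hat x)=0$, which in turn forces $\hat\lambda<b'n^{1/3}$. Conditions (i) and (ii) of Lemma 2 therefore hold at $\hat\lambda$, so $\hat x$ is unique. Because its slack is zero, (6) is its only factorization. ∎

## References

Chambolle, A. (2005), "Total Variation Minimization and a Class of Binary MRF Models," *Lecture Notes in Computer Science*, 3757, 136–152.

Chen, X., Christensen, T. M., and Tamer, E. (2018), "Monte Carlo Confidence Sets for Identified Sets," *Econometrica*, 86, 1965–2018.

Chernozhukov, V., Hong, H., and Tamer, E. (2007), "Estimation and Confidence Regions for Parameter Sets in Econometric Models," *Econometrica*, 75, 1243–1284.

Darbon, J., and Sigelle, M. (2006), "Image Restoration with Discrete Constrained Total Variation, Part I," *Journal of Mathematical Imaging and Vision*, 26, 261–276.

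Dümbgen, L., and Kovac, A. (2009), "Extensions of Smoothing via Taut Strings," *Electronic Journal of Statistics*, 3, 41–75.

Dykstra, R., Kochar, S., and Robertson, T. (1995), "Inference for Likelihood Ratio Ordering in the Two-Sample Problem," *Journal of the American Statistical Association*, 90, 1034–1040.

Faggionato, A. (2009), "The Alternating Marked Point Process of h-Slopes of Drifted Brownian Motion," *Stochastic Processes and Their Applications*, 119, 1765–1791.

Groeneboom, P. (1989), "Brownian Motion with a Parabolic Drift and Airy Functions," *Probability Theory and Related Fields*, 81, 79–109.

Lambert, D., and Tierney, L. (1997), "Nonparametric Maximum Likelihood Estimation from Samples with Irrelevant Data and Verification Bias," *Journal of the American Statistical Association*, 92, 937–944.

Le Doussal, P., and Monthus, C. (2003), "Exact Solutions for the Statistics of Extrema of Some Random 1D Landscapes, Application to the Equilibrium and the Dynamics of the Toy Model," *Physica A*, 317, 140–198.

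Lifshits, M., and Setterqvist, E. (2015), "Energy of Taut Strings Accompanying Wiener Process," *Stochastic Processes and Their Applications*, 125, 401–427.

"Limit Distribution Theory for Univariate Total Variation Denoising," preprint, arXiv:2612.47023.

Mammen, E., and van de Geer, S. (1997), "Locally Adaptive Regression Splines," *The Annals of Statistics*, 25, 387–413.

Neveu, J., and Pitman, J. (1989), "Renewal Property of the Extrema and Tree Property of the Excursion of a One-Dimensional Brownian Motion," *Séminaire de Probabilités XXIII*, Lecture Notes in Mathematics, 1372, 239–247.

Redner, R. (1981), "Note on the Consistency of the Maximum Likelihood Estimate for Nonidentifiable Distributions," *The Annals of Statistics*, 9, 225–228.

Schertzer, E. (2018), "Renewal Structure of the Brownian Taut String," *Stochastic Processes and Their Applications*, 128, 487–504.

Williams, D. (1974), "Path Decomposition and Continuity of Local Time for One-Dimensional Diffusions, I," *Proceedings of the London Mathematical Society*, Ser. 3, 28, 738–768.
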